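# The Probability that an Approximate Maximum Entropy Spanning Tree Is Thin

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadpour, Goemans, Mądry, Oveis Gharan and Saberi [3] round the Held–Karp relaxation by sampling a spanning tree from an approximate maximum entropy distribution. They show that the tree is $O(\log n/\log\log n)$-thin with high probability. We ask how likely it is to be much thinner.

Consider the distribution that their combinatorial procedure computes at an extreme point of the relaxation. We prove that its sample is $\alpha$-thin with probability at least $\exp(-n(C/\alpha)^\alpha)$ for every $\alpha\ge C$, where $C$ is an absolute constant. The same bound holds at every point of the spanning tree polytope if the procedure is started from that point. In this generality the rate $\alpha^{-(1+o(1))\alpha}$ is optimal. For arbitrary edge weights we obtain the bound with an extra factor in the exponent, logarithmic in the ratio of the extreme effective resistances. We also show that every $k$-edge-connected graph has at least $(k/C)^{n-1}$ spanning trees that are $C/k$-thin.

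## 1 Introduction

Let $z$ be a point in the spanning tree polytope of a graph on $n$ vertices. A set of edges is *$\alpha$-thin* if it has at most $\alpha z(\delta(U))$ edges in every cut $\delta(U)$. Asadpour et al. [3] used thin trees to approximate the asymmetric traveling salesman problem. They sample a tree with probability proportional to a product of edge weights, chosen so that the marginals are at most $(1+\varepsilon)z$. When $z$ comes from the Held–Karp relaxation, Karger's bound on the number of small cuts [8] shows that this tree is $(4\log n/\log\log n)$-thin with high probability.

Thinner trees have since been found by other means. Anari and Oveis Gharan [1] proved that $\mathrm{poly}(\log\log n)$-thin trees exist. Klein and Olver [10] obtained constant thinness on any laminar family of cuts. Recent manuscripts of OpenAI [15, 16] prove the strong thin tree conjecture and construct an $O(1)$-thin tree in polynomial time. These results make the probability of drawing an $O(1)$-thin tree positive, but do not estimate it.

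In this paper, we estimate this probability for all $\alpha$ above a constant. There is an obvious obstacle to thinness. If a cut of value about 1 receives a Poisson-like number of edges, it is overloaded with probability about $\alpha^{-\alpha}$, and a graph can have $\Omega(n)$ such cuts that behave independently. We show that all the cuts of a graph together are essentially no worse than this. For the tree sampled in [3], with weights computed by the combinatorial procedure of that paper (Algorithm 1 below, with $w\equiv1$),

$$\Pr[T\text{ is }\alpha\text{-thin}]\ \ge\ \exp\!\big(-n\,(C/\alpha)^{\alpha}\big)\qquad\text{for all }\alpha\ge C. \tag{1}$$

The same holds for every $z$ in the spanning tree polytope if the procedure starts from $w=z$ (Theorem 6.2). In that setting (1) becomes false when $C/\alpha$ is replaced by $c/(\alpha\log\alpha)$ (Theorem 8.1).

At $\alpha=(1+o(1))\log n/\log\log n$, inequality (1) gives the high-probability theorem of [3], with the constant that is best possible over the polytope. At the other end, for every $\eta>0$ a constant thinness is achieved with probability at least $\mathrm e^{-\eta n}$. The bound has the form one would expect from the Lovász local lemma, although an edge may lie in unboundedly many small cuts.

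Two qualifications are in order. First, for arbitrary weights, including those of the exact maximum entropy distribution, our exponent has an extra factor $1+\log\rho$. Here $\rho$ is the ratio of the largest to the smallest effective resistance of an edge. We are not able to remove this factor. Second, we use the extraction theorem of [15] as a black box, so we do not give an independent proof that thin trees exist.

### 1.1 Repairing a Random Tree

We first show that the sample becomes $\alpha$-thin after deleting $n(C/\alpha)^\alpha$ edges in expectation. This needs only negative correlation. We delete the tree edges that cross the most overloaded *partition* of the vertices, and maximality makes the remaining forest thin. To bound the number of deleted edges we compare the partition with an independent random contraction, so no union bound over cuts is needed.

A related maximality argument was used by Oveis Gharan and Sahami [17] to count $1/2$-thin subgraphs. The comparison combines the double sampling idea of Haussler and Welzl [6] with the sampling lemma of Karger, Klein and Tarjan [9].

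If the forest lacks $m$ edges, any thin tree supplies $m$ edges that reconnect it. We show that this exchange costs a factor of only $\exp(m\,\mathrm{polylog}(n/m))$ in probability. This requires that the new edges do not have very small weights. It also requires that there are many ways to choose them.

### 1.2 Spread Thin Trees

For the second requirement we construct a random $O(1)$-thin tree whose $m$-edge subsets cannot be confined to a small family (Theorem 5.1). This is a weak form of spreadness in the sense of Frankston, Kahn, Narayanan and Park [4].

We follow the repeated halving scheme of [15], which builds on Harvey and Olver [5] and on the theorem of Marcus, Spielman and Srivastava [12]. That theorem, like its extension to random spanning trees [2], asserts that one good outcome exists. We extract from its proof a lower bound on the number of good halvings. This lets us couple each halving step with independent coin flips.

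---

**Algorithm 1** Sampling from approximate maximum entropy weights.

**Input:** A point $z$ of the spanning tree polytope, initial weights $w\ge z$, and $0<\varepsilon\le1$.

1. Set $\lambda=w$. Write $q_e$ for the probability that $e$ lies in a $\lambda$-random tree.
2. While some edge has $q_e>(1+\varepsilon)z_e$, lower $\lambda_e$ until $q_e=(1+\varepsilon/2)z_e$.
3. Output a $\lambda$-random tree.

With $w\equiv1$, steps 1 and 2 are the procedure of [3, Section 7].

---

The rest of the paper is organized as follows. Section 2 fixes notation, and Section 3 records what we need about the weights. In Section 4 we show that a random tree is almost thin, and in Section 5 we study the completions of a forest. Section 6 proves the main theorem. The construction of spread thin trees is deferred to Section 7, and Section 8 gives examples showing that the bound is nearly tight.

## 2 Notation

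Throughout, $G=(V,E)$ is a connected loopless multigraph with $n\ge2$ vertices. The point $z$ lies in its spanning tree polytope, and we delete the edges with $z_e=0$. Thinness is measured with respect to $z$ unless stated otherwise.

For a vector $y$ and $A\subseteq E$, let $y(A)=\sum_{e\in A}y_e$ and $y^A=\prod_{e\in A}y_e$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different parts. Every spanning tree has at least $|\mathcal P|-1$ such edges, so

$$z(\delta(\mathcal P))\ge|\mathcal P|-1. \tag{2}$$

A multigraph is *$k$-packable* if it contains $k$ edge-disjoint spanning trees. By the Nash-Williams–Tutte theorem [18], this holds iff every partition $\mathcal P$ is crossed by at least $k(|\mathcal P|-1)$ edges.

Logarithms are natural and $\mathrm e$ is their base. The letters $C,c$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

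## 3 The Weights

Given positive weights $\lambda$, a *$\lambda$-random tree* equals the spanning tree $T$ with probability $\lambda^T/Z$, where $Z=\sum_T\lambda^T$. Its marginals are $q_e=\lambda_eR_e$, where $R_e$ is the effective resistance of $e$ under the conductances $\lambda$. Its edges are negatively correlated [11, Chapter 4]:

$$\Pr[A\subseteq T]\le q^A\qquad\text{for all }A\subseteq E. \tag{3}$$

**Definition 3.1** *The weights $\lambda$ are $(w,\varepsilon)$-balanced if $\lambda\le w$, $q\le(1+\varepsilon)z$, and $q_e\ge(1+\varepsilon/2)z_e$ whenever $\lambda_e<w_e$.*

**Lemma 3.2** *Algorithm 1 terminates, and its final weights are $(w,\varepsilon)$-balanced.*

**Proof:** A bridge has $z_e=1$ and is never updated. For any other edge, $q_e\to0$ as $\lambda_e\to0$, so each update can be carried out. By [3, Lemma 7.1] and the remark following it, an update lowers $\log\lambda_e$ by at least $\varepsilon/4$ and does not decrease any other marginal. Hence the last condition of Definition 3.1 holds at all times.

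For termination, consider $\log Z-\sum_ez_e\log\lambda_e$. This is nonnegative, because $Z\ge\lambda^T$ for all $T$ and $z$ is a convex combination of trees. Its derivative in $\log\lambda_e$ is $q_e-z_e$, which is at least $\varepsilon z_e/2$ during an update of $e$. So every update lowers it by at least $\varepsilon^2\min_ez_e/8$. □

Letting $\varepsilon\to0$ and passing to a convergent subsequence of distributions, we obtain a random spanning tree $T^*$ with

$$\Pr[A\subseteq T^*]\le z^A\qquad\text{for all }A\subseteq E. \tag{4}$$

## 4 A Random Tree Is Almost Thin

**Theorem 4.1** *Let $T$ be a random subset of $E$ with $\Pr[A\subseteq T]\le2^{|A|}z^A$ for all $A$, and let $\alpha\ge\mathrm e^5$. Then $T$ contains an $\alpha$-thin set $F$, determined by $T$, such that*

$$\mathbb E\,\mathrm e^{|T\setminus F|}\le\exp\!\big(n(\mathrm e^5/\alpha)^\alpha\big).$$

*In particular, $\mathbb E|T\setminus F|\le n(\mathrm e^5/\alpha)^\alpha$.*

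**Proof:** Choose a partition $\mathcal P$ maximizing $|T\cap\delta(\mathcal P)|-\alpha z(\delta(\mathcal P))$. Put $F=T\setminus\delta(\mathcal P)$ and $M=|T\setminus F|$. Comparing with the one-part partition gives

$$z(\delta(\mathcal P))\le M/\alpha. \tag{5}$$

For $U\subset V$, the common refinement of $\mathcal P$ and $\{U,V\setminus U\}$ is crossed exactly by $\delta(\mathcal P)\cup\delta(U)$. Comparing with this partition gives

$$|F\cap\delta(U)|\le\alpha z(\delta(U)\setminus\delta(\mathcal P)).$$

So $F$ is $\alpha$-thin, and it remains to bound $M$.

Independently of $T$, let each edge $e$ arrive at an independent exponential time of rate $z_e$. Let $\mathcal Q_t$ be the partition into components of the edges that have arrived by time $t$. Put $r_t=|\mathcal Q_t|-1$ and $W_t=z(\delta(\mathcal Q_t))$. Then $W_t$ is nonincreasing, and $r_t$ drops by one at rate $W_t$.

By (2) we have $W_t\ge r_t$. So $r_t$ is dominated by the number of survivors among $n-1$ particles that die independently at rate 1. Hence

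$$\mathbb E\,2^{r_t}\le(1+\mathrm e^{-t})^{n-1}\le\exp(n\mathrm e^{-t}).$$

The process $2^{r_t}\exp(\frac12\int_0^tW_\tau\,d\tau)$ is a martingale, since it grows at relative rate $W_t/2$ and is halved at rate $W_t$. Set $\beta=\alpha(\log\alpha-1)\ge4\alpha$. Applying the martingale property on the interval $[\beta-4\alpha,\beta]$, where $W_t\ge W_\beta$, we get

$$\mathbb E\exp(2\alpha W_\beta)\le\mathbb E\,2^{r_{\beta-4\alpha}}\le\exp(n\mathrm e^{4\alpha-\beta})=\exp\!\big(n(\mathrm e^5/\alpha)^\alpha\big). \tag{6}$$

We now estimate $Y=\alpha^{|T\cap\delta(\mathcal Q_\beta)|}$ in two ways. Conditioning on the arrival times,

$$\mathbb E[Y\mid\mathcal Q_\beta]=\sum_{A\subseteq\delta(\mathcal Q_\beta)}(\alpha-1)^{|A|}\Pr[A\subseteq T]\le\exp(2\alpha W_\beta).$$

Condition instead on $T$. By (5), with probability at least $\mathrm e^{-\beta M/\alpha}$ no edge of $\delta(\mathcal P)$ arrives by time $\beta$. In that case $\mathcal Q_\beta$ refines $\mathcal P$, so $Y\ge\alpha^M$. Therefore

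$$\mathbb E[Y\mid T]\ge(\alpha\mathrm e^{-\beta/\alpha})^M=\mathrm e^M.$$

Together with (6), this proves the first claim. The second follows from Jensen's inequality. □

In particular, for fixed $\eta>0$ and $\alpha=(1+\eta)\log n/\log\log n$, the set $T$ itself is $\alpha$-thin with probability at least $1-n^{-\eta+o(1)}$.

## 5 Completing a Forest

We use the following theorem, which is proved in Section 7.

**Theorem 5.1** *There is an absolute constant $C_0\ge1$ such that, for every $z$, there is a random spanning tree $B$ with the following properties.*

1. *$B$ is always $C_0$-thin.*
2. *$\Pr[e\in B]\le C_0z_e$ for every edge $e$.*
3. *Let $1\le m\le n-1$, and let $\mathcal A$ be a family of $m$-subsets of $E$. If $B$ contains a member of $\mathcal A$ with probability at least $1/2$, then*
$$\sum_{A\in\mathcal A}z^A\ge\Big(\frac{m}{C_0n}\Big)^{8m}.$$

In this section and in Lemma 6.1, fix vectors $w$ and $\lambda$ and a number $D\ge1$ with

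$$w\ge z,\qquad w(E)\le Dn,\qquad 0<\lambda\le w,\qquad q\le2z. \tag{7}$$

Put $u_e=\log(w_e/\lambda_e)\ge0$. For $s\ge0$ and an integer $1\le m\le n-1$, define

$$g(s)=\sum_ez_e(u_e-s)^+,\qquad\Phi(m)=\min_{s\ge0}\,\big(sm+g(s)\big),\qquad\Lambda_m=\log\frac{\mathrm e^2Dn}{m}.$$

Let $\mathcal F_m$ be the set of forests with $n-1-m$ edges. A *completion* of $F\in\mathcal F_m$ is an $m$-set $A$ such that $F\cup A$ is a spanning tree. Every spanning tree contains a completion of $F$.

We use two elementary bounds. The first is

$$\sum_{|A|=m}w^A\le\frac{w(E)^m}{m!}\le\Big(\frac{\mathrm eDn}{m}\Big)^m. \tag{8}$$

The second is that a spanning tree splits into a forest of $\mathcal F_m$ and a completion in $\binom{n-1}{m}\le(\mathrm en/m)^m$ ways.

### 5.1 The Weight of the Completions

**Lemma 5.2** *Let $F\in\mathcal F_m$.*

1. *The sum of $\lambda^A$ over all completions $A$ of $F$ is at least $\mathrm e^{-\Phi(m)}$.*
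2. *The sum of $\lambda^A$ over the $C_0$-thin completions is at least $(m/(C_0n))^{8m}\,\mathrm e^{-2C_0\Phi(m)}$.*

**Proof:** Let $s$ attain the minimum in $\Phi(m)$. For any $m$-set $A$ we have

$$\lambda^A\ge z^A\mathrm e^{-u(A)}\qquad\text{and}\qquad u(A)\le sm+\sum_{e\in A}(u_e-s)^+.$$

For part 1, let $A^*$ be a completion contained in the tree $T^*$ of (4). Then $\Pr[A^*=A]\le z^A$ and $\mathbb E\,u(A^*)\le\Phi(m)$. So the sum is at least $\mathbb E\,\mathrm e^{-u(A^*)}\ge\mathrm e^{-\Phi(m)}$.

For part 2, let $\mathcal A$ be the family of $C_0$-thin completions with $u(A)\le2C_0\Phi(m)$. By Markov's inequality, the tree $B$ of Theorem 5.1 satisfies $\sum_{e\in B}(u_e-s)^+\le2C_0g(s)$ with probability at least $1/2$. In that case every completion contained in $B$ belongs to $\mathcal A$. Now apply property 3. □

### 5.2 Balanced Weights Are Rarely Small

Balanced weights can be extremely small on a few edges. The next lemma shows that the smallest ones are nevertheless affordable in total.

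**Lemma 5.3** *If $\lambda$ is $(w,\varepsilon)$-balanced, with $0<\varepsilon\le1$, then $\Phi(m)\le40\,m\Lambda_m^2/\varepsilon$.*

**Proof:** Fix $s\ge0$. Let $Q=\{e:u_e>s\}$ and $a(s)=z(Q)$. For a $\lambda$-random tree $T$, put

$$N=|T\cap Q|,\qquad X=\sum_{e\in T\cap Q}(u_e-s).$$

Every edge of $Q$ has $\lambda_e<w_e$. So Definition 3.1 gives

$$\mathbb EX\ge(1+\varepsilon/2)g(s),\qquad\mathbb EN\le2a(s). \tag{24}$$

We bound $\mathbb EX$ from above. Let $1\le j\le n-1$. If $N=j$, then $F=T\setminus Q$ lies in $\mathcal F_j$, and $\lambda^T\mathrm e^X=\lambda^Fw^{T\cap Q}\mathrm e^{-sj}$. By (8),

$$\mathbb E\big[\mathrm e^X\mathbf 1_{N=j}\big]\le\mathrm e^{-sj}\Big(\frac{\mathrm eDn}{j}\Big)^j\cdot\frac1Z\sum_{F\in\mathcal F_j}\lambda^F.$$

Summing part 1 of Lemma 5.2 over $F\in\mathcal F_j$, with weights $\lambda^F$, gives

$$\mathrm e^{-sj-g(s)}\sum_{F\in\mathcal F_j}\lambda^F\le\Big(\frac{\mathrm en}{j}\Big)^jZ.$$

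Let $\psi(x)=x\log(\mathrm e^2Dn/x)$ and $\psi(0)=0$. The last two displays show that

$$\mathbb E\big[\mathrm e^X\mathbf 1_{N=j}\big]\le\exp\big(g(s)+2\psi(j)-2j\big),$$

and this is also true for $j=0$. Summing over $j$ gives $\mathbb E\,\mathrm e^{X-2\psi(N)}\le\mathrm e^{g(s)+1}$.

The function $\psi$ is concave, and it is increasing on $[0,2n]$. Jensen's inequality and the bounds on $\mathbb EX$ and $\mathbb EN$ above now give

$$\frac\varepsilon2\,g(s)\le2\psi(2a(s))+1.$$

With $b=\max\{a(s),m\}$ we have $\psi(2a(s))\le\psi(2b)\le2b\Lambda_m$. Hence, setting $\Delta=20\Lambda_m/\varepsilon$,

$$g(s)\le\frac\Delta2\max\{a(s),m\}\qquad\text{for all }s\ge0. \tag{9}$$

Since $\Delta\,a(s+\Delta)\le g(s)$, it follows that $a(s+\Delta)\le\frac12\max\{a(s),m\}$. Also $a(0)\le n$, so $a(i\Delta)\le m$ for $i=\lceil\log_2(n/m)\rceil$. By (9),

$$\Phi(m)\le i\Delta m+g(i\Delta)\le(i+1)\Delta m.$$

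Finally, $i+1\le2\Lambda_m$. □

## 6 Establishing the Probability Bound

**Lemma 6.1** *Assume (7). Let $\alpha'\ge\mathrm e^5$, and let $m$ be an integer with $2n(\mathrm e^5/\alpha')^{\alpha'}\le m\le n-1$. Then a $\lambda$-random tree is $(\alpha'+C_0)$-thin with probability at least $\exp(-Cm\Lambda_m-C\Phi(m))$.*

**Proof:** Let $S$ be the sum of $\lambda^F$ over the $\alpha'$-thin forests $F\in\mathcal F_m$. By (3), Theorem 4.1 and Markov's inequality, the random tree contains such a forest with probability at least $1/2$. Using $\lambda\le w$ and (8),

$$\frac Z2\le S\Big(\frac{\mathrm eDn}{m}\Big)^m.$$

Each such forest, together with a $C_0$-thin completion, is an $(\alpha'+C_0)$-thin tree. Each tree arises in this way at most $(\mathrm en/m)^m$ times. So part 2 of Lemma 5.2 gives

$$Z\cdot\Pr[T\text{ is }(\alpha'+C_0)\text{-thin}]\ge\Big(\frac m{\mathrm en}\Big)^m\,S\,\Big(\frac m{C_0n}\Big)^{8m}\mathrm e^{-2C_0\Phi(m)}.$$

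The two inequalities together prove the lemma. □

We can now prove the main result of the paper.

**Theorem 6.2** *There is an absolute constant $C$ such that the following hold for all $\alpha\ge C$.*

1. *Let $z$ be in the spanning tree polytope. Let $w\ge z$ satisfy $w(E)\le Dn$ with $D\ge1$, and let $0<\varepsilon\le1$. If $\lambda$ is $(w,\varepsilon)$-balanced, then a $\lambda$-random tree is $\alpha$-thin with respect to $z$ with probability at least*
$$\exp\Big(-\frac{(1+\log D)^2}{\varepsilon}\;n\Big(\frac C\alpha\Big)^\alpha\Big).$$
2. *Let $\lambda$ be arbitrary positive weights, and let $\rho=\max_eR_e/\min_eR_e$. Then a $\lambda$-random tree is $\alpha$-thin with respect to its own marginals with probability at least*
$$\exp\Big(-(1+\log\rho)\;n\Big(\frac C\alpha\Big)^\alpha\Big).$$

**Proof:** In part 1, condition (7) holds by assumption, and Lemma 5.3 bounds $\Phi$.

In part 2, rescale $\lambda$ so that $\min_eR_e=1$, and take $w=z=q$ and $D=1$. Then $\lambda_e=q_e/R_e\le w_e$, so (7) holds. Also $u_e\le\log\rho$ for all $e$, so $\Phi(m)\le m\log\rho$.

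Put $\alpha'=\alpha-C_0$ and $p=(\mathrm e^5/\alpha')^{\alpha'}$. For large $\alpha$ we have $p\le1/8$ and

$$p\le\mathrm e^{C_0}\alpha^{C_0}(\mathrm e^5/\alpha)^\alpha. \tag{10}$$

If $np\le1/2$, Theorem 4.1 shows that the tree is $\alpha'$-thin with probability at least $1-np\ge\mathrm e^{-2np}$.

Otherwise let $m=\lceil2np\rceil$. Then $m\le4np\le n-1$ and

$$\Lambda_m\le\log(\mathrm e^2D/p)\le(1+\log D)\alpha^2.$$

By Lemma 6.1, the negative logarithm of the probability is at most $Cnp\,\alpha^4(1+\log D)^2/\varepsilon$ in part 1. In part 2 it is at most $Cnp\,\alpha^2(1+\log\rho)$. By (10), all factors polynomial in $\alpha$ are absorbed into $(C/\alpha)^\alpha$. □

In [3], the point $z$ is obtained from an extreme point of the Held–Karp relaxation, and its support has at most $3n$ edges [3, Section 3]. So part 1 with $w\equiv1$, $D=3$ and $\varepsilon=0.2$ gives (1). For a general $z$, the choice $w=z$ and $D=1$ gives (1) for every fixed $\varepsilon$, with $C$ depending only on $\varepsilon$.

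We also obtain two counting statements.

**Corollary 6.3** *There is an absolute constant $C$ with the following properties.*

1. *Let $G$ be edge-transitive and $\alpha\ge C$. Then at least an $\exp(-n(C/\alpha)^\alpha)$ fraction of its spanning trees contain at most an $\alpha(n-1)/|E|$ fraction of every cut.*
2. *Every $k$-edge-connected multigraph has at least $(k/C)^{n-1}$ spanning trees that contain at most a $C/k$ fraction of every cut.*

**Proof:** Part 1 is part 2 of Theorem 6.2 with uniform weights, for which $\rho=1$.

For part 2, the vector with all entries $2/k$ satisfies the inequalities (2). It therefore dominates a point $z$ of the spanning tree polytope [18, Chapter 50]. Apply property 3 of Theorem 5.1 with $m=n-1$ and with $\mathcal A$ the family of all $C_0$-thin trees. This gives $|\mathcal A|\,(2/k)^{n-1}\ge(2C_0)^{-8(n-1)}$. □

Part 2 is optimal up to the value of $C$, since a path with $k$ copies of each edge has $k^{n-1}$ spanning trees.

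## 7 Constructing a Spread Thin Tree

In this section we prove Theorem 5.1. For an edge $e=\{u,v\}$, let $b_e=\mathbf 1_u-\mathbf 1_v$. For a multigraph $H$, let $L_H=\sum_{e\in H}b_eb_e^{\mathsf T}$. We use two results from [15].

**Theorem 7.1** ([15, Section 4, shortcut extraction]) *For all sufficiently large integers $k$, every $k$-packable multigraph $H$ on $V$ admits a positive definite matrix $X\succeq L_H$ with the following properties.*

1. *$\mathbf 1_U^{\mathsf T}X\mathbf 1_U\le3|H\cap\delta(U)|$ for all $\emptyset\ne U\subsetneq V$.*
2. *The edges with $b_e^{\mathsf T}X^{-1}b_e\le4k^{-1/2}$ form a $\lfloor(1-k^{-1/16})k\rfloor$-packable multigraph.*

**Lemma 7.2** ([15, Section 5]) *Let $H'$ be a union of $\kappa$ edge-disjoint spanning trees, and let $\sigma>0$. There are vectors $y_e\in\mathbb R^{n-1}$, for $e\in H'$, with $\sum_ey_ey_e^{\mathsf T}=I$ and $\|y_e\|^2\le(1+\sigma)/\kappa$. Moreover, every $J\subseteq H'$ with $\sum_{e\in J}y_ey_e^{\mathsf T}\succeq\theta I$, where $\theta>0$, is $\lfloor\theta\kappa/(1+\sigma)\rfloor$-packable.*

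### 7.1 Counting Good Halvings

**Lemma 7.3** *Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\sum_iv_iv_i^{\mathsf T}\preceq I$ and $\|v_i\|^2\le\eta\le1$. For independent uniform signs $s_i$,*

$$\Pr\Big[\Big\|\sum_is_iv_iv_i^{\mathsf T}\Big\|\le6\sqrt\eta\Big]\ge(\eta/49)^d.$$

**Proof:** Write $I-\sum_iv_iv_i^{\mathsf T}$ as a sum of matrices $xx^{\mathsf T}$ with $\|x\|^2\le\eta$. We form a list of independent vectors in $\mathbb R^{2d}$. For each $x$, it contains the deterministic vectors $(x,0)$ and $(0,x)$. For each $i$, it contains $\sqrt2(v_i,0)$ if $s_i=1$ and $\sqrt2(0,v_i)$ otherwise. The sum of their outer products is

$$Y=I+\mathrm{diag}(K,-K),\qquad\text{where }K=\sum_is_iv_iv_i^{\mathsf T}.$$

Thus $\mathbb EY=I$, and all the vectors have squared norm at most $2\eta$.

For an assignment $\pi$ of the first few signs, let $p_\pi(t)=\mathbb E[\det(tI-Y)\mid\pi]$. By [12, Theorems 4.1, 4.5 and 5.1], the following hold.

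- Each $p_\pi$ is real-rooted.
- The polynomials of the two one-step extensions of $\pi$ have a common interlacing.
- The largest root of $p_\emptyset$ is at most $(1+\sqrt{2\eta})^2$.

Fix $t=(1+\sqrt{2\eta})^2+\sqrt\eta$, so that $t<7$ and $t-1\le6\sqrt\eta$. Call $\pi$ *safe* if all roots of $p_\pi$ are less than $t$.

Let $\pi$ be safe, and let $\gamma$ be the largest root of a common interlacer for its two extensions. Both of their polynomials are nonpositive at $\gamma$. So $p_\pi(\gamma)\le0$, and hence $\gamma<t$. An unsafe extension $\pi'$ has its largest root at least $t$ and its other roots at most $\gamma$, so $p_{\pi'}(t)\le0$. Consequently

$$p_\pi(t)\le\frac12\sum_{\pi'\text{ a safe extension of }\pi}p_{\pi'}(t).$$

Iterating from the empty assignment, and using $Y\succeq0$, we get

$$\eta^d\le p_\emptyset(t)\le\mathbb E\big[\det(tI-Y)\,\mathbf 1_{\|Y\|<t}\big]\le7^{2d}\Pr[\|Y\|<t].$$

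Finally, $\|Y\|<t$ implies $\|K\|<t-1$. □

**Lemma 7.4** *There is an absolute constant $k_*$ such that the following holds for $k\ge k_*$. Put $k'=\lceil(1-2k^{-1/16})k/2\rceil$. For every $k$-packable $H$ there is a subgraph $H'\subseteq H$ with at most $kn$ edges, and a family $\mathcal G$ of subsets of $H'$, such that:*

1. *$\mathcal G$ is closed under complementation in $H'$, and $|\mathcal G|\ge k^{-2n}2^{|H'|}$;*
2. *every $J\in\mathcal G$ is $k'$-packable;*
3. *every $J\in\mathcal G$ satisfies $|J\cap\delta(U)|\le\frac12(1+60k^{-1/4})\,|H\cap\delta(U)|$ for all $U$.*

**Proof:** Let $X$ be given by Theorem 7.1. Let $H'$ be a union of $\kappa=\lfloor(1-k^{-1/16})k\rfloor$ disjoint spanning trees whose edges have $b_e^{\mathsf T}X^{-1}b_e\le4k^{-1/2}$. Take the vectors $y_e$ of Lemma 7.2 with $\sigma=1/k$, and set

$$v_e=(X^{-1/2}b_e,\ y_e)\in\mathbb R^{2n-1}.$$

Then $\sum_{e\in H'}v_ev_e^{\mathsf T}\preceq2I$, and $\|v_e\|^2\le5k^{-1/2}$ for large $k$. Let $\mathcal G$ consist of the sets $J\subseteq H'$ with

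$$\Big\|\sum_{e\in J}v_ev_e^{\mathsf T}-\frac12\sum_{e\in H'}v_ev_e^{\mathsf T}\Big\|\le10k^{-1/4}.$$

Property 1 follows from Lemma 7.3, applied to the vectors $v_e/\sqrt2$ with $\eta=2.5k^{-1/2}$.

For $J\in\mathcal G$, the second diagonal block gives $\sum_{e\in J}y_ey_e^{\mathsf T}\succeq(\frac12-10k^{-1/4})I$. By Lemma 7.2, this implies property 2 for large $k$. The first diagonal block gives $L_J\preceq\frac12L_H+10k^{-1/4}X$. Evaluating at $\mathbf 1_U$ gives property 3. □

### 7.2 Coupling with Independent Coins

We need Marton's transportation inequality [13] in the following form. Let $\mathcal G\subseteq\{0,1\}^N$ have density at least $\mathrm e^{-a}$. Then a uniform element of $\mathcal G$ and a uniform element of $\{0,1\}^N$ can be coupled so that their expected Hamming distance is at most $\sqrt{Na/2}$.

**Proof:** [**Theorem 5.1**] Enlarge $k_*$ so that $1\le k/4\le k'\le k/2$ for all $k\ge k_*$. Choose an integer $k_0\ge k_*$ with $k_0z_e\ge1$ for all $e$. Let $H_0$ consist of $\lceil k_0z_e\rceil\le2k_0z_e$ copies of each edge $e$. By (2), $H_0$ is $k_0$-packable.

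Define $k_{j+1}=k_j'$, and let $h$ be the first index with $k_h<k_*$. The $k_j$ decrease geometrically, so $\sum_{j<h}k_j^{-1/16}\le C$. It follows that

$$k_j\le C\,2^{h-j}\qquad\text{for }0\le j\le h. \tag{11}$$

*The process.* Suppose the $k_j$-packable graph $H_j$ has been constructed, with $j<h$. Let $H_j'$ and $\mathcal G_j$ be given by Lemma 7.4. Flip a fresh fair coin $\xi_j(f)$ for every copy $f\in H_0$. Let $H_{j+1}$ be a uniform member of $\mathcal G_j$, coupled by Marton's inequality with the set of heads in $H_j'$.

The coins $\xi_j(f)$ are mutually independent. Conditionally on all earlier stages, the process has two properties.

- (a) Each copy in $H_j$ belongs to $H_{j+1}$ with probability at most $1/2$. This is because $\mathcal G_j$ is closed under complementation.
- (b) The expected number of $f\in H_{j+1}$ for which $\xi_j(f)$ is tails is at most $n\sqrt{k_j\log k_j}$.

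Let $B$ be any spanning tree of $H_h$, viewed as a tree of $G$. By Lemma 7.4 and (11),

$$|B\cap\delta(U)|\le C2^{-h}\cdot2k_0z(\delta(U))\le Cz(\delta(U)).$$

By (a), the expected number of copies of $e$ in $H_h$ is at most $2k_0z_e2^{-h}\le Cz_e$. This proves properties 1 and 2.

*Spreadness.* For a copy $f$, let $\ell(f)\in\{0,\dots,h\}$ be the length of the initial run of heads in $\xi_0(f),\dots,\xi_{h-1}(f)$. Put $\tau(f)=2^{h-\ell(f)}$.

If $f\in H_h$ and $\ell(f)=j<h$, then $f$ was kept at stage $j$ although its coin showed tails. It then survived $h-j-1$ further stages. By (a), (b) and (11),

$$\mathbb E\sum_{f\in H_h}\tau(f)^{1/4}\le\mathbb E|H_h|+\sum_{j<h}2^{(h-j)/4}\,2^{-(h-j-1)}\,n\sqrt{k_j\log k_j}\le C_1n$$

for an absolute constant $C_1$.

Now let $\mathcal A$ be as in property 3. With probability at least $1/4$, the tree $B$ contains some $A\in\mathcal A$ and $\sum_{f\in H_h}\tau(f)^{1/4}\le4C_1n$. In that case, by the inequality of arithmetic and geometric means, the $m$ copies that represent $A$ satisfy

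$$\prod_f\tau(f)^{1/4}\le(4C_1n/m)^m.$$

Let $Y_e$ be the sum of $\tau(f)^{-2}$ over all copies $f$ of $e$ in $H_0$. We have shown that

$$\mathbb E\sum_{A\in\mathcal A}\prod_{e\in A}Y_e\ \ge\ \frac14\Big(\frac m{4C_1n}\Big)^{8m}. \tag{12}$$

On the other hand, the $Y_e$ depend on disjoint sets of coins, so they are independent. Also

$$\mathbb E\,\tau(f)^{-2}\le\sum_{\ell=0}^h2^{-\ell}4^{\ell-h}\le2^{1-h}.$$

Hence $\mathbb EY_e\le4k_02^{-h}z_e\le Cz_e$, and the left side of (12) is at most $C^m\sum_{A\in\mathcal A}z^A$. Property 3 follows for a sufficiently large $C_0$. □

## 8 Tightness of the Bound

**Theorem 8.1** *For every $\alpha\ge\mathrm e^5$ and $n\ge10\alpha\log\alpha$, there is an $n$-vertex graph and a point $z$ of its spanning tree polytope with the following properties. The weights $\lambda=z$ have marginals exactly $z$, and*

$$\Pr[T\text{ is }\alpha\text{-thin}]\le\exp\Big(-n\Big(\frac c{\alpha\log\alpha}\Big)^\alpha\Big).$$

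**Proof:** Put $L=\lceil\log\alpha\rceil$, $d=\lceil2\alpha\rceil$ and $N=dL\le6\alpha\log\alpha$. Consider a uniform spanning tree of the complete bipartite graph $K_{d+1,N}$. The degree of a vertex on the side of size $N$ is distributed as $1+\mathrm{Bin}(d,1/N)$ [14], so its mean is $1+1/L$.

Let $j=\lceil\alpha(1+1/L)\rceil\le d$. With probability at least $N^{-j}$, a given such vertex has degree at least $j+1$. This exceeds $\alpha$ times its expected degree.

Take $b=\lfloor(n-1)/(N+d)\rfloor\ge n/(8N)$ copies of $K_{d+1,N}$ and glue them at one vertex of the smaller side. Add pendant edges at that vertex to reach $n$ vertices. Let $z$ be the marginals of the uniform spanning tree. Since $z$ is constant on each block, the $z$-random tree is also uniform.

The copies behave independently, so

$$\Pr[T\text{ is }\alpha\text{-thin}]\le(1-N^{-j})^b\le\exp(-nN^{-j-1}/8).$$

Finally, $(j+1)\log N\le\alpha\log\alpha+\alpha\log\log\alpha+C\alpha$. □

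In this example Algorithm 1 with $w=z$ makes no update, and $\rho=1$. So in both parts of Theorem 6.2 the rate $\alpha^{-(1+o(1))\alpha}$ is optimal. Taking $\alpha=(1-\eta)\log n/\log\log n$, for any fixed $0<\eta<1$, shows that the constant 1 at the end of Section 4 is optimal as well.

The point in Theorem 8.1 does not come from the Held–Karp relaxation. For feasible solutions of the relaxation, the rate is still $\alpha^{-\Theta(\alpha)}$. The uniform solution gives $z_e=2/n$ on $K_n$, and the corresponding tree is uniform. Its degrees, less one, are multinomial counts [14], and these are negatively associated [7].

Let $j=\lceil2\alpha\rceil$ and $n\ge j+2$. A given vertex has degree $j+1$ with probability at least $(2j)^{-j}/\mathrm e$, and such a vertex violates $\alpha$-thinness. Hence the tree is $\alpha$-thin with probability at most $\exp(-n(2j)^{-j}/\mathrm e)$.

## References

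[1] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *FOCS*, pages 20–39, 2015.

[2] N. Anari and S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143, 2014.

[3] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4):1043–1061, 2017.

[4] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

[5] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

[6] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

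[7] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295, 1983.

[8] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, pages 21–30, 1993.

[9] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 42(2):321–328, 1995.

[10] N. Klein and N. Olver. Thin trees for laminar families. In *FOCS*, 2023.

[11] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[12] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

[13] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3):445–446, 1986.

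[14] J. W. Moon. *Counting Labelled Trees*. Canadian Mathematical Congress, 1970.

[15] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.

[16] OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, September 2026.

[17] S. Oveis Gharan and A. Sahami. Unweighted one-sided code sparsifiers and thin subgraphs. arXiv:2502.02799, 2025.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
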